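# Instance-optimal cost of a radial basis function method for noisy global optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutmann's radial basis function (RBF) method, and its extension by Banholzer, Fliege and Werner to function values with error bounds, are known to converge because their iterates become dense. We determine what the method costs when its targets, weights and error bounds are chosen well. An evaluation with error bound $e$ costs $e^{-p}$, and the errors may be adversarial. The objective can be evaluated on a neighbourhood of a compact feasible set in $\mathbb R^d$, and its Hölder norm of order $\alpha$ is at most $L$. For a surface spline of exponent $\nu$ with $\nu/2\le\alpha<\nu+d$, we give choices, depending on $\alpha$ and $L$, under which the method encloses the global minimum at a cost governed by the near-optimal sets of the objective. If $\alpha\le2$ and the constraints are inactive, the original selection rule is used on a slightly enlarged search region. Otherwise it is applied to a lower envelope of the response surface. For $p>0$, small tolerances and every objective of norm at most $L/2$, the cost is within a constant factor of that of any algorithm that is reliable on the Hölder ball, even one designed for that objective. In particular, if a $C^2$ objective has finitely many global minimisers, all interior and nondegenerate, thin plate and cubic splines reach tolerance $\varepsilon$ with $O(\log(1/\varepsilon))$ sample points in every dimension. The objective need not lie in the native space. The constants are not explicit.

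**Keywords** Global optimisation · Controlled noise · Radial basis functions · Instance optimality · Smoothing splines

**Mathematics Subject Classification** 90C26 · 90C60 · 41A15

## 1 Introduction

This paper is about the cost of computing

$$f^*=\min_{x\in\mathcal X}f(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is nonempty and compact, and $f$ is an expensive black-box function. At a sample point $x_i$ one requests an error bound $e_i$ and receives a number $\hat f_i$ with $|\hat f_i-f(x_i)|\le e_i$. Nothing else is assumed about the errors. A value may be improved later by lowering $e_i$, as in the iterative noise model of Banholzer, Fliege and Werner [2]. For $p\ge0$, a run with final error bounds $e_1,\dots,e_n$ is charged

$$\operatorname{cost}_p=\sum_{i=1}^n e_i^{-p}.\tag{2}$$

Thus $p=0$ counts sample points, and $p=2$ models Monte Carlo simulation up to a logarithmic confidence factor. An *$\varepsilon$-solution* of (1) is a point $x\in\mathcal X$ together with an interval of length at most $\varepsilon$ containing both $f(x)$ and $f^*$.

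Three lines of earlier work bear on this problem.

*Target value methods* sample where a response surface can reach a prescribed value with the least added bumpiness. Gutmann [10] realised this idea with radial basis functions. Building on Žilinskas [24], the authors of [2] extended it to noisy values through regularised least squares. Both convergence theories prove density of the iterates. They give no cost bound, and so do not distinguish the method from a grid search. The choice of targets and the use of cheap inaccurate values have mainly been studied numerically [7, 13, 16]. For the related P-algorithm, rates are known in one dimension [6] and for a multivariate version based on partitions [5].

For other *kernel methods*, there are worst-case rates [4] and instance-dependent bounds [18] when the objective lies in the native space. Systematic errors are an obstacle, because the usual analysis amplifies them by a factor that grows with the sample size [3]. Maran and Szepesvári [14] reduce this factor, in the sequential setting by fitting separate local models.

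*Lipschitz methods* have the most precise theory. Their cost is described by the near-optimal sets of the individual objective [1, 12, 15], also when the accuracy of evaluations can be chosen [17]. The result closest to ours is due to de Montbrun and Gerchinovitz [8]. They show that a tree search certifies the optimum of a Lipschitz function at a cost that is optimal for that function up to a logarithmic factor. Zhao [23] has recently sharpened the Lipschitz theory for exact and for randomly perturbed values. For Hölder functions and random noise, Wang et al. [21] obtain local minimax rates up to logarithms, under regularity conditions on the level sets.

We show that the RBF method, with a single global surface and no partition of $\mathcal X$, can attain the optimal cost up to a constant. Let $N(a)$ be the least number of closed balls of radius $(a/L)^{1/\alpha}$ that cover $\{x\in\mathcal X:f(x)\le f^*+a\}$, and put

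$$H_p(f,\varepsilon)=\int_\varepsilon^{2L}N(a)\,a^{-p-1}\,da.\tag{3}$$

Suppose that $f$ can be evaluated on a neighbourhood of $\mathcal X$ and has Hölder norm of order $\alpha$ at most $L$. Suppose also that $\nu/2\le\alpha<\nu+d$, where $\nu$ is the exponent of the surface spline. Our main results are as follows.

1. With suitable targets, weights and error bounds, the method finds an $\varepsilon$-solution with $\operatorname{cost}_p\le CH_p(f,\varepsilon)$, for all $p\ge0$ in the same run (Theorem 2). The selection rule of [2, 10] suffices if $\alpha\le2$ and the constraints are inactive. A modified rule covers the remaining cases.
2. If $p>0$, the norm of $f$ is at most $L/2$ and $\varepsilon/L$ is small, every algorithm that is reliable on the Hölder ball can be forced to spend $cH_p(f,\varepsilon)$ on $f$ (Theorem 3). For $p=0$ we lose a logarithm in general, and remove it under further assumptions.

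For costs of the form (2) with $p>0$, this also removes the logarithmic gap in [8] and extends the characterisation to all Hölder orders $\alpha\ge1/2$, with no condition on the level sets.

The lower bound refines the perturbation argument of [1, 8]. The main difficulty is the upper bound, since a global least-squares surface could carry errors from cheaply sampled regions to the minimiser. We prove that this does not happen if the spacing of the points varies slowly. We then prove that the target value rule produces such a spacing for as long as the surface is accurate. An induction joins the two statements.

Section 2 recalls the method of [2], and Sect. 3 proves the error estimate. Section 4 specifies the algorithm, whose complexity is analysed in Sect. 5. Section 6 gives consequences, and Sect. 7 concludes.

We write $B(x,t)$ for a closed Euclidean ball, $\langle x\rangle=1+|x|$, and $\mathcal X^t=\{x:\operatorname{dist}(x,\mathcal X)\le t\}$. With $\ell=\lceil\alpha\rceil-1$, the norm $\|f\|_\alpha$ is the least common bound on $\mathbb R^d$ for the partial derivatives of orders $0,\dots,\ell$ and for the $(\alpha-\ell)$-Hölder constants of those of order $\ell$. The positive constants $C$ and $c$ may change from line to line.

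## 2 The RBF method for noisy objective functions

Fix $\nu\in\mathbb N$, and set $m=\lfloor\nu/2\rfloor+1$, $\tau=(\nu+d)/2$ and $T=(-\Delta)^\tau$. The surface spline $\phi(r)$ is a multiple of $r^\nu$ for odd $\nu$ and of $r^\nu\log r$ for even $\nu$. We normalise it so that $\Phi=\phi(|\cdot|)$ is a fundamental solution of $T$. The cases $\nu=1,2,3$ are the linear, thin plate and cubic splines.

Let $\mathcal P$ be the space of polynomials of degree less than $m$. Let $\mathcal A$ consist of the finite sums $s=\sum_j\lambda_j\Phi(\cdot-z_j)+q$, where $z_j\in\mathbb R^d$, $q\in\mathcal P$, and $\sum_j\lambda_j\delta_{z_j}$ annihilates $\mathcal P$. This space carries the semi-inner product $\langle s,u\rangle_\phi=\sum_j\lambda_ju(z_j)$.

**Construction of response surface**

Suppose that $x_1,\dots,x_n$ include a $\mathcal P$-unisolvent set and have weights $w_i>0$. Points may be repeated. The surface $s_n\in\mathcal A$ minimises

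$$\|s\|_\phi^2+\sum_{i=1}^nw_i\,(s(x_i)-\hat f_i)^2.\tag{4}$$

This is the approximant of [2] with regularisation parameter $\gamma_n=1/n$. With $\omega=\sum_iw_i\delta_{x_i}$, the form $Q(s,u)=\langle s,u\rangle_\phi+\int su\,d\omega$ is an inner product on $\mathcal A$. The normal equations are $Q(s_n,u)=\sum_iw_i\hat f_iu(x_i)$ for $u\in\mathcal A$.

**Determination of next evaluation point**

Given a target value $f_n^*$, the next point minimises

$$\mu_n(y)\,[s_n(y)-f_n^*]^2,\qquad \mu_n(y)=\min\{Q(u,u):u\in\mathcal A,\ u(y)=1\}.\tag{5}$$

The function $v_n=1/\mu_n$ is positive and continuous on $\mathbb R^d$ [2, Sect. 4.2]. It does not depend on the $\hat f_i$, and it does not increase when a point is added. Let $K_z$ be $v_n(z)$ times the minimiser defining $\mu_n(z)$. Then $Q(K_z,u)=u(z)$ on $\mathcal A$, so

$$u(z)^2\le v_n(z)Q(u,u),\qquad K_z(y)^2\le v_n(z)v_n(y),\qquad s_n(z)=\sum_iw_i\hat f_iK_z(x_i).\tag{6}$$

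**Differential form**

We use the following standard *decay criterion*. Let $\Theta$ be smooth away from the origin and, with all its derivatives, integrable at infinity. Suppose that $\partial^\gamma(\Theta-\Theta(0))=O(|\xi|^{2\tau-|\gamma|})$ near the origin for every $\gamma$. Then the inverse Fourier transform of $\Theta$ is continuous and $O(\langle x\rangle^{-d-2\tau})$. Indeed, the dyadic piece of $\Theta-\Theta(0)$ at $|\xi|\approx2^{-j}$, $j\ge0$, contributes $O(2^{-j(d+2\tau)}\langle2^{-j}x\rangle^{-l})$ for every $l$, and the remaining part decays rapidly.

In particular, $T\psi=O(\langle x\rangle^{-d-2\tau})$ for $\psi\in C_c^\infty$, and $T\psi$ has vanishing moments of all orders below $2\tau$. If $u=O(\langle x\rangle^\beta)$ with $\beta<2\tau$ and $F$ is a measure, we say that $Tu=F$ in an open set if $\int u\,T\psi=\int\psi\,dF$ for all test functions supported there.

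Elements of $\mathcal A$ satisfy $Ts=\sum_j\lambda_j\delta_{z_j}$. Hence

$$Ts_n+s_n\omega=\sum_iw_i\hat f_i\delta_{x_i},\qquad TK_z+K_z\omega=\delta_z.\tag{7}$$

Every optimal interpolant of $\psi\in C_c^\infty$ has semi-norm at most $|\psi|_\tau:=(\int\psi\,T\psi)^{1/2}$ [22, Chaps. 10 and 13]. Interpolating at $x_1,\dots,x_n,z$ and using (6) gives

$$\psi(z)^2\le v_n(z)\Big(|\psi|_\tau^2+\int\psi^2d\omega\Big).\tag{8}$$

**Lemma 1**

*(a) If all points of $h\mathbb Z^d\cap B(x,m\sqrt d\,h)$ are sample points with weight $h^{-\nu}$, then $v_n(x)\le C(d,\nu)h^\nu$.*

*(b) We have $v_n(x)\le C\langle x\rangle^{2\nu}$ on $\mathbb R^d$, where $C$ depends only on $\phi$ and on one unisolvent set of sample points and its weights.*

*(c) For each $C$ there is $c=c(C,d,\nu)\in(0,1)$ with the following property. If $u\in\mathcal A$, $\|u\|_\phi\le1$ and $|u|\le C\rho^{\nu/2}$ on $B(x,\rho)$, then $|u-u(x)|\le\rho^{\nu/2}/2$ on $B(x,c\rho)$.*

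*Proof* If $\sum_j\lambda_j\delta_{z_j}$ annihilates $\mathcal P$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_j\lambda_ju(z_j)\Big|^2\le\|u\|_\phi^2\sum_{i,j}\lambda_i\lambda_j\Phi(z_i-z_j).\tag{9}$$

Dilating the points by $t$ multiplies the double sum by $t^\nu$. For even $\nu$, the term with $\log t$ drops out because $|z_i-z_j|^\nu$ is a polynomial of degree less than $2m$.

For (a), take a block of $m^d$ grid points $z_j$ next to $x$, with tensor product Lagrange polynomials $q_j$. Apply (9) to $u(x)-\sum_jq_j(x)u(z_j)$, and use $u(z_j)^2\le h^\nu Q(u,u)$.

For (b), do the same with a Lagrange basis of $\mathcal P$. Then $q_j(x)=O(\langle x\rangle^{\nu/2})$, and the double sum is $O(\langle x\rangle^{2\nu})$.

For (c), rescale to $x=0$ and $\rho=1$, and fix a Lagrange basis of $\mathcal P$ with nodes in $B(0,1)$. Apply (9) to $u(y)-u(0)-\sum_j(q_j(y)-q_j(0))u(z_j)$. Both the double sum and the differences $q_j(y)-q_j(0)$ tend to zero with $y$, independently of $u$. ∎

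## 3 Approximation on graded point sets

Fix $b>0$ and $0<\kappa\le1/(2m\sqrt d)$, and let $h_0=\kappa b$. The *initial grid* is $h_0\mathbb Z^d\cap\mathcal X^{3b}$ with weights $h_0^{-\nu}$. We describe local resolution by a $\kappa$-Lipschitz function $r:\mathbb R^d\to(0,\infty)$ such that

$$\kappa\operatorname{dist}(x,\mathcal X)\le r(x)\le\max\{h_0,\kappa\operatorname{dist}(x,\mathcal X)\}.\tag{10}$$

**Definition 1** A finite family of weighted points in $\mathcal X^{3b}$ is *$(r,\Lambda)$-graded* if it contains the initial grid and

$$v_n(x)\le\Lambda r(x)^\nu\quad(x\in\mathcal X^{2b}),\qquad \omega(B(x,r(x)))\le\Lambda r(x)^{-\nu}\quad(x\in\mathbb R^d).\tag{11}$$

The following estimate is independent of the number of points and of the ratio between the coarsest and finest resolution.

**Theorem 1** *Let $1/2\le\alpha<\nu+d$ and $\Lambda\ge1$. There is $\kappa_0(d,\nu,\alpha,\Lambda)>0$ such that the following holds for $\kappa\le\kappa_0$. Suppose that the sample points are $(r,\Lambda)$-graded, that $\|f\|_\alpha\le D$, and that*

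$$\sum_{x_i\in B(x,r(x))}w_i|\hat f_i-f(x_i)|\le D\,r(x)^{\alpha-\nu}\quad(x\in\mathbb R^d),\qquad|f(x_i)|\le D\,r(x_i)^{1/4}\quad(i\le n).\tag{12}$$

*Then $|s_n-f|\le CD\,r^\alpha$ on $\mathcal X^b$, where $C$ depends only on $d,\nu,\alpha,\Lambda,\kappa,\mathcal X$ and $b$.*

We will apply this to $f-f^*$. The last condition in (12) then says that the resolution is fine only where $f$ is nearly minimal.

The closest earlier estimate is Hangelbroek's local stability theorem for polyharmonic interpolation at nonuniform points in $\mathbb R^d$ [11]. Here we need weighted smoothing of noisy data on a bounded region, and $T$ is nonlocal when $\nu+d$ is odd. We reduce the estimate to a Liouville theorem by a scaling argument in the manner of Simon [19]. The use of a slowly varying weight in the next proof is familiar from Wiener-type lemmas [20].

**Lemma 2** *Let $\omega$ be a nonnegative measure such that*

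$$\omega(B(y,1))\le\Lambda,\qquad\psi(y)^2\le\Lambda\Big(|\psi|_\tau^2+\int\psi^2d\omega\Big)\tag{13}$$

*for all $y\in\mathbb R^d$ and $\psi\in C_c^\infty(\mathbb R^d)$. Then every bounded continuous solution of $Tu+u\omega=0$ in $\mathbb R^d$ vanishes.*

*Proof* Write $Q(\psi)$ for the bracket in (13), and set $\|\psi\|_*^2=\sum_{j\in\mathbb Z^d}\sup_{j+[0,1]^d}\psi^2$. Take $\chi\in C_c^\infty$ equal to one on $[0,1]^d$. The inequality

$$\sum_j\|\chi(\cdot-j)\psi\|_{H^\tau}^2\le C\|\psi\|_{H^\tau}^2$$

holds for integer orders by the Leibniz rule, and hence for $\tau$ by interpolation. Since $\tau>d/2$, it implies $\|\psi\|_*\le C\|\psi\|_{H^\tau}$. Rescaling it by $l\in\mathbb N$ and using (13), we obtain

$$\|\psi\|_*^2\le\Lambda l^d\sum_jQ\big(\chi(\cdot/l-j)\psi\big)\le Cl^dQ(\psi)+Cl^{d-2\tau}\|\psi\|_{L^2}^2 .$$

For large $l$, the last term is absorbed by the left-hand side. By density,

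$$\|\psi\|_*^2\le CQ(\psi),\qquad\psi\in H^\tau.\tag{14}$$

Let $\Psi$ be the kernel of $(1+T)^{-1}$, so that $\Psi=O(\langle x\rangle^{-d-2\tau})$ by the decay criterion. Let $\lambda$ be Lebesgue measure minus $\omega$. The equation for $u$ reads

$$\int u\,(1+T)\psi=\int u\psi\,d\lambda.$$

Both sides are continuous in $\psi\in W^{2j,1}$ if $2j>2\tau+d$. This follows from Sobolev embedding and the integrability of the kernel of $T(1-\Delta)^{-j}$. We may therefore take $\psi=\Psi*\zeta$ with $\zeta\in C_c^\infty$, which gives $u=\Psi*(u\lambda)$.

For $0<t<1$, put $\vartheta(x)=(1+t|x|)^{-d}$, $U=\vartheta u$ and $V=\Psi*(U\lambda)$. Then $\|U\|_*<\infty$, and

$$U(x)-V(x)=\int\Psi(x-y)\Big(\frac{\vartheta(x)}{\vartheta(y)}-1\Big)U(y)\,d\lambda(y).$$

The bracket has modulus at most $(1+t|x-y|)^d-1\le t\langle x-y\rangle^d$. As $2\tau>d$, Young's inequality on $\mathbb Z^d$ gives $\|U-V\|_*\le Ct\|U\|_*$.

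Moreover, $U\lambda\in H^{-\tau}$, so $V\in H^\tau$ and $(1+T)V=U\lambda$. Testing with $V$ yields

$$Q(V)=\int(U-V)V\,d\lambda\le C\|U-V\|_*\|V\|_*.$$

By (14), $\|V\|_*\le C\|U-V\|_*$. Thus $\|U\|_*\le Ct\|U\|_*$ with $C$ independent of $t$, and $U=0$ for small $t$. ∎

**Lemma 3** *For $\Lambda\ge1$ and $0<\beta<2\tau$, there is $R\ge2$ with the following property. Let $\omega\ge0$ satisfy (13) for $|y|\le R$ and for $\psi$ supported in $\{|y|<R\}$. Let $u$ be continuous, with $|u(y)|\le(1+|y|/R)^\beta$ on $\mathbb R^d$. If $Tu+u\omega=F$ in $\{|y|<R\}$ and $|F|(B(y,1))\le1/R$ for $|y|\le R$, then $|u(0)|\le1/2$.*

*Proof* Otherwise there are counterexamples $(u_j,\omega_j,F_j)$ with $R_j\to\infty$.

Let $\chi$ be a smooth radial cutoff supported in the unit ball and equal to one near zero. Put $E=\chi\Phi$ and $\hat J=1-|\xi|^{2\tau}\hat E$. The function $\hat E$ is smooth. Away from zero, $\hat J$ is $|\xi|^{2\tau}$ times the Fourier transform of $(1-\chi)\Phi$, which decreases rapidly together with its derivatives. By the decay criterion, $J$ is continuous and $O(\langle x\rangle^{-d-2\tau})$. Testing the equation with $E*\zeta$, $\zeta\in C_c^\infty$, shows that

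$$u_j=J*u_j+E*(F_j-u_j\omega_j)\qquad\text{in }\{|y|<R_j-1\}.$$

We have $|u_j(y)|\le\langle y\rangle^\beta$, the measures are locally bounded uniformly in $j$, and $E$ is uniformly continuous. Hence the $u_j$ are locally equicontinuous.

Along a subsequence, $u_j\to u$ locally uniformly and $\omega_j\to\omega$ vaguely. The limit has $|u|\le1$ and $|u(0)|\ge1/2$, and $\omega$ satisfies (13) everywhere, possibly with a larger $\Lambda$. Since $\beta<2\tau$, dominated convergence gives $Tu+u\omega=0$ in $\mathbb R^d$. This contradicts Lemma 2. ∎

*Proof of Theorem 1* Fix $\beta$ with $\max\{\alpha,2\tau-1/4\}<\beta<2\tau$. In particular, $\beta>\nu$. Take $R$ from Lemma 3 for a sufficiently large multiple $C(d,\nu)\Lambda$ of $\Lambda$, and let $\kappa_0\le1/(2R+2)$.

Let $x\in\mathcal X^b$ and $t=r(x)\le h_0$. The ball $B(x,(R+1)t)$ lies in $\mathcal X^{2b}$, and $t/2\le r\le3t/2$ on it. Change variables by $y\mapsto(y-x)/t$ and multiply all measures by $t^\nu$. This preserves the form of the equation, and (8) and (11) turn into (13). Lemma 3 therefore gives the following statement.

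(∗) Let $u$ be continuous, with $|u(y)|\le S(1+\kappa|y-x|/t)^\beta$ on $\mathbb R^d$. If $Tu+u\omega=F$ in $\{|y-x|<Rt\}$ and $|F|(B(y,t))\le St^{-\nu}/R$ for $|y-x|\le Rt$, then $|u(x)|\le S/2$.

We use it together with $r(y)\le r(x)(1+\kappa|y-x|/t)$.

*Step 1.* Let $z\notin\mathcal X^b$, so that $r(z)>h_0$. By (6) and Lemma 1(b), $|K_z(x)|\le C\langle z\rangle^\nu\langle x\rangle^\nu$. Hence $S_1=\sup|K_z|/r^\beta$ is finite.

If $r(x)>h_0/2$, then $r(x)\ge c\langle x\rangle$ and $|K_z(x)|\le C\langle z\rangle^\nu r(x)^\beta$. If $r(x)\le h_0/2$, then $x\in\mathcal X^b$ and $z\notin B(x,Rr(x))$. In that case (7) and (∗), with $F=0$, give $|K_z(x)|\le S_1r(x)^\beta/2$. It follows that

$$|K_z(x)|\le C\langle z\rangle^\nu r(x)^\beta,\qquad x\in\mathbb R^d,\ z\notin\mathcal X^b.\tag{15}$$

*Step 2.* If $x\in B(x_i,r(x_i)/2)$, then $x\in\mathcal X^{4b}$ and $x_i\in B(x,r(x))$. The latter relation implies that $r(x)$ and $r(x_i)$ are within a factor of two. Averaging over these balls and using (11) and (12), we get

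$$\sum_iw_i|\hat f_i|r(x_i)^\beta\le C\int_{\mathcal X^{4b}}r(x)^{\beta-d}\sum_{x_i\in B(x,r(x))}w_i|\hat f_i|\,dx\le CD\int_{\mathcal X^{4b}}r^{\beta-2\tau}(r^{1/4}+r^\alpha)\,dx.$$

Both powers of $r$ in the last integral are positive, so the sum is at most $CD$. By (6) and (15),

$$|s_n(z)|\le CD\langle z\rangle^\nu,\qquad z\notin\mathcal X^b.\tag{16}$$

*Step 3.* Let $\zeta\in C_c^\infty$ have integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$. Put $f_t=f*t^{-d}\zeta(\cdot/t)$. Subtracting a Taylor polynomial of $f$ inside the convolutions gives

$$\|f-f_t\|_\infty\le CDt^\alpha,\qquad\|Tf_t\|_\infty\le CDt^{\alpha-2\tau}.$$

The second bound uses the decay and vanishing moments of $T\zeta$, together with $\alpha<2\tau$.

Let $W=r^\alpha+r^\beta$ and $S_2=\sup|s_n-f|/W$. By (16), $|s_n-f|\le CDW$ outside $\mathcal X^b$, and $S_2$ is finite. For $x\in\mathcal X^b$ and $t=r(x)$, the function $u=s_n-f_t$ satisfies

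$$Tu+u\omega=F:=\sum_iw_i(\hat f_i-f_t(x_i))\delta_{x_i}-Tf_t.$$

By (11) and (12), $|F|(B(y,t))\le CDt^{\alpha-\nu}$ for $|y-x|\le Rt$. So (∗) applies with $S=S_2W(x)+CDt^\alpha$, and

$$|s_n(x)-f(x)|\le\tfrac12S_2W(x)+CDt^\alpha.$$

Hence $S_2\le S_2/2+CD$. Since $W\le Cr^\alpha$ on $\mathcal X^b$, the theorem follows. ∎

## 4 An RBF method with controlled cost

From now on, $\nu/2\le\alpha<\nu+d$ and $f$ can be evaluated on $\mathcal X^{3b}$. The method has positive parameters $\kappa$, $\eta$ and $M$, with $\kappa\le1/(2m\sqrt d)$. For $k\ge0$, put

$$b_k=2^{-k}b,\qquad h_k=\kappa b_k,\qquad a_k=Mh_k^\alpha,\qquad\mathcal X_k=\mathcal X^{b_k}.$$

### 4.1 Choice of target value

The method runs in stages $k=1,2,\dots$. In stage $k$ it searches all of $\mathcal X_k$, using one of two surfaces:

- **Rule A:** $\tilde s_n=s_n$, which gives the original criterion (5).
- **Rule B:** $\tilde s_n(x)=\min\{s_n(y):y\in\mathcal X\cap B(x,b_k)\}$.

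The target, the gap to the target and the associated length scale are

$$f_n^*=\min_{\mathcal X_k}\tilde s_n-a_k,\qquad G_n=\tilde s_n-f_n^*,\qquad\sigma_n=(G_n/M)^{1/\alpha}\ge h_k.\tag{17}$$

Since $\tilde s_n$ is lower semicontinuous, the minima here and below are attained. A stage ends when the target can no longer be reached without a large increase in (4).

### 4.2 Choice of weights and error bounds

A new point is evaluated to a fixed fraction of its gap, so unpromising points are cheap. It receives a scale $\rho_i$ and the weight $w_i=\rho_i^{-\nu}$, which never changes. Earlier values are improved when the gap near them has shrunk. Points of small weight need only a partial improvement, which avoids a logarithmic factor in the cost.

### 4.3 Summary of the method

**Algorithm 1**

**0. Initial step:** Evaluate $f$ on the initial grid, with $\rho_i=h_0$ and $e_i=\eta a_0$. Set $k=1$.

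**1. Iteration step:** Repeat the following *pass*.

- Construct $s_n$ from (4) with $w_i=\rho_i^{-\nu}$, and form the quantities (17).
- Let $y$ minimise $\mu_nG_n^2$ on $\mathcal X_k$.
- If $\mu_n(y)G_n(y)^2<a_k^2h_k^{-\nu}$, evaluate $f$ at $x_{n+1}=y$, with $\rho_{n+1}=\sigma_n(y)$ and $e_{n+1}=\eta G_n(y)$. Increase $n$ by one.
- Otherwise end stage $k$:
  - Report a minimiser $x^{(k)}$ of $s_n$ on $\mathcal X$, and the closed interval of length $a_k$ centred at $s_n(x^{(k)})$.
  - For each $x_i\in\mathcal X_k$, lower the error bound to $\min\{e_i,\ \eta M\sigma_n(x_i)^{\alpha-\nu/2}\rho_i^{\nu/2}\}$.
  - Increase $k$ by one.

For a tolerance $\varepsilon$, the run stops at the first report with $a_k\le\varepsilon$. Since $2\alpha\ge\nu$, a point $x_i$ added in stage $k$ satisfies

$$v_{i-1}(x_i)>h_k^\nu(\rho_i/h_k)^{2\alpha}\ge\rho_i^\nu.\tag{18}$$

Under rule A, the sample points are generated as in Algorithm 2 of [2], except that the search region is $\mathcal X_k$ and repeated points are allowed.

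## 5 Complexity of method

### 5.1 Assumptions on the objective

Let $\mathcal F(L)=\{f:\|f\|_\alpha\le L\}$. For $\alpha\le2$, let $\mathcal F_0(L)$ consist of those $f\in\mathcal F(L)$ with $f\ge f^*$ on $\mathcal X^{3b}$. This is what we mean by inactive constraints.

**Remark 1** In two common situations no infeasible evaluation is needed. If the feasible set is a box with a global minimiser at distance at least $3b$ from its boundary, take $\mathcal X$ to be the corresponding inner box. If $\mathcal X$ is convex and $\alpha\le1$, compose $f$ with the projection onto $\mathcal X$. The result lies in $\mathcal F_0(L)$ and has the same $H_p$. Thus rule A with linear or thin plate splines covers every Lipschitz function on a compact convex set.

A possibly randomised algorithm is *$\varepsilon$-reliable* on a class if, for every function in the class and all admissible errors, it stops with an $\varepsilon$-solution with probability at least $2/3$.

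### 5.2 Complexity results

**Theorem 2** *Let $\nu/2\le\alpha<\nu+d$. For every sufficiently small $\kappa$ there are $\eta_0,M_0>0$, depending only on $d,\nu,\alpha,\mathcal X,b,\kappa$, such that the following holds for $\eta\le\eta_0$ and $M\ge M_0L$. Run Algorithm 1 either with rule A on $f\in\mathcal F_0(L)$, where $\alpha\le2$, or with rule B on $f\in\mathcal F(L)$.*

*Then, for all admissible errors, each stage $k$ ends after finitely many passes and reports an $a_k$-solution. For $0<\varepsilon\le L$ and every $p\ge0$, the run with tolerance $\varepsilon$ has*

$$\operatorname{cost}_p\le C\,H_p(f,\varepsilon),$$

*where $C$ depends only on $d,\nu,\alpha,p,\mathcal X,b,\kappa,\eta$ and $M/L$.*

In the lower bound, every request is answered with the exact value of $f$ and charged according to the requested error bound.

**Theorem 3** *There are $c,c',\theta>0$, depending only on $d,\alpha,p,\mathcal X,b$, such that the following holds for $0<\varepsilon\le cL$.*

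*(a) If an algorithm is $\varepsilon$-reliable on $\mathcal F(L)$, then on each $f\in\mathcal F(L/2)$,*

$$\mathbb E\operatorname{cost}_p\ge cH_p(f,\varepsilon)\quad\text{if }p>0,\qquad\mathbb E\operatorname{cost}_0\ge\frac{cH_0(f,\varepsilon)}{\log(L/\varepsilon)}.$$

*(b) Let $\alpha\le2$ and $p\ge0$, and let $\mathcal X$ be convex with nonempty interior. If an algorithm is $\varepsilon$-reliable on $\mathcal F_0(L)$, then on each $f\in\mathcal F_0(\theta L)$,*

$$\mathbb E\operatorname{cost}_p\ge c\int_{\mathcal X}\frac{L^{d/\alpha}\,dy}{(f(y)-f^*+\varepsilon)^{p+d/\alpha}}\ge c'H_p(f,\varepsilon).$$

The constants do not depend on the competing algorithm, which may therefore be chosen with knowledge of $f$. In case (a) with $p>0$, rule B is thus optimal on each such $f$ up to a constant independent of $f$ and $\varepsilon$. In case (b), the same holds for rule A.

### 5.3 Proof of the upper bound

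Write $\bar f=f-f^*$. For $f\in\mathcal F_0(L)$,

$$\bar f(x)\le2\bar f(y)+C_*\|f\|_\alpha|x-y|^\alpha,\qquad x,y\in\mathcal X^b,\tag{19}$$

with a constant $C_*(d,\alpha,b)\ge2b^{-\alpha}$. For $|x-y|\le b$, this follows by bounding the second difference $\bar f(x)-2\bar f(y)+\bar f(2y-x)$ and using $\bar f(2y-x)\ge0$. For $|x-y|>b$, it follows from $\bar f\le2\|f\|_\alpha$. Under rule B we do not use (19), and set $C_*=2b^{-\alpha}$.

Assume throughout that $M\ge\max\{1,C_*\kappa^{-\alpha}\}L$. Then $a_0\ge2L$ and $C_*Lb_k^\alpha\le a_k$. Define

$$r_\infty(x)=\min_{y\in\mathcal X}\max\big\{(\bar f(y)/M)^{1/\alpha},\ \kappa|x-y|\big\},\qquad r_k=\max\{h_k,r_\infty\},\qquad Z_k=\{r_\infty\le h_k\}.$$

Each $r_k$ is $\kappa$-Lipschitz and satisfies (10). The set $Z_k\subset\mathcal X_k$ is the closed $b_k$-neighbourhood of $\{y\in\mathcal X:\bar f(y)\le a_k\}$. We call a pass in stage $k$ *accurate* if its surface satisfies

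$$|s_n-f|\le\tfrac18Mr_k^\alpha\qquad\text{on }\mathcal X^b.\tag{20}$$

**Lemma 4** *In an accurate pass of stage $k$, we have $\sigma_n\ge r_k/16$ on $\mathcal X_k$ and $G_n\le6a_k$ on $Z_k$. If the pass ends the stage, it reports an $a_k$-solution.*

*Proof* Let $\Gamma(x)=a_k+\bar f(x)$ under rule A, and $\Gamma(x)=a_k+\min_{\mathcal X\cap B(x,b_k)}\bar f$ under rule B. In both cases $\min_{\mathcal X_k}\Gamma=a_k$.

For $x\in\mathcal X_k$ and $y\in\mathcal X\cap B(x,b_k)$, we have $Mr_k(x)^\alpha\le\max\{a_k,\bar f(y)\}$. Under rule A, (19) also gives $\bar f(y)\le2\bar f(x)+a_k$ and $\bar f(x)\le2\bar f(y)+a_k$. So, under either rule,

$$Mr_k^\alpha\le2\Gamma\ \text{ on }\mathcal X_k,\qquad\Gamma\le4a_k\ \text{ on }Z_k.$$

On $\mathcal X$ we may take $y=x$, and (20) gives

$$\tfrac78(a_k+\bar f)\le s_n-f^*+a_k\le\tfrac98(a_k+\bar f)\qquad\text{on }\mathcal X.\tag{21}$$

Therefore $|\tilde s_n-f^*+a_k-\Gamma|\le\Gamma/4$ on $\mathcal X_k$, by (20) under rule A and by (21) under rule B. Taking minima gives $|\min\tilde s_n-f^*|\le a_k/4$, and hence $\Gamma/2\le G_n\le3\Gamma/2$. The first two claims follow, since $4^{1/\alpha}\le16$.

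Finally, (21) gives $|s_n(x^{(k)})-f^*|\le a_k/8$ and $\bar f(x^{(k)})\le2a_k/7$. Both $f^*$ and $f(x^{(k)})$ are thus within $a_k/2$ of $s_n(x^{(k)})$. ∎

**Lemma 5** *There is $\Lambda_0(d,\nu,\alpha)$ with the following property. If $\kappa\le1/\Lambda_0$ and all earlier passes were accurate, then at the start of a pass in stage $k$:*

*(i) $v_n\le\Lambda_0r_k^\nu$ on $\mathcal X^{2b}$;*

*(ii) $r_k(x_i)/16\le\rho_i\le\Lambda_0h_0$ for all $i$;*

*(iii) for every $t>0$, a ball of radius $t$ contains at most $\Lambda_0$ sample points with $\rho_i\in[t,2t)$, counted with repetitions;*

*(iv) each $e_i$ is within a factor $\Lambda_0$ of $\eta Mr_k(x_i)^{\alpha-\nu/2}\rho_i^{\nu/2}$.*

*Proof* Let $j(x)$ be the largest $j\in\{1,\dots,k-1\}$ with $x\in Z_j$, or zero if there is none. Either $j(x)=k-1$ or $x\notin Z_{j(x)+1}$. In both cases,

$$h_{j(x)}\le2r_k(x).\tag{22}$$

(i) At the end of stage $j\ge1$, we had $v_n\le h_j^\nu(G_n/a_j)^2\le36h_j^\nu$ on $Z_j$. By Lemma 1(a), the initial grid gives $v_n\le Ch_0^\nu$ on $\mathcal X^{2b}$. As $v_n$ never increases, (22) yields $v_n\le(C_1r_k)^\nu$ on $\mathcal X^{2b}$, with $C_1=C_1(d,\nu)\ge1$. The same bound held in every earlier pass, with its own stage index.

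(ii) Suppose that $x_i$ was added in stage $l$, with $l=0$ for the initial grid. Then

$$r_l(x_i)/16\le\rho_i\le C_1\min\{r_l(x_i),h_0\}.\tag{23}$$

For $l=0$, this follows from $h_0\le r_0(x_i)\le3h_0$. For $l\ge1$, it follows from Lemma 4, (18), the bound just proved, and $r_l\le h_0$ on $\mathcal X^b$. Since $r_k\le r_l$, we obtain (ii).

(iii) Let $x_i$ be added in stage $l\ge1$. Form $u=K_{x_i}/\sqrt{v_{i-1}(x_i)}$ with respect to the first $i-1$ points. Then $Q(u,u)=1$, and $u(x_i)>\rho_i^{\nu/2}$ by (18).

If $C_1\kappa\le1$, then (23) shows that $B(x_i,\rho_i)\subset\mathcal X^{2b}$ and that $r_l\le17\rho_i$ on this ball. By (6), $|u|\le(17C_1\rho_i)^{\nu/2}$ there. Lemma 1(c) now gives $u\ge\rho_i^{\nu/2}/2$ on $B(x_i,c\rho_i)$, with $c=c(d,\nu)$. Every earlier point $x_j$ in this smaller ball with $\rho_j<2\rho_i$ contributes at least $2^{-\nu-2}$ to $Q(u,u)$. There are therefore at most $2^{\nu+2}$ such points.

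Split a ball of radius $t$ into boundedly many sets of diameter at most $ct$. In each, apply this count to the last non-grid point with $\rho_i\in[t,2t)$. The initial grid contributes at most $3^d$ further points.

(iv) The bound $e_i$ is a minimum of numbers $\eta M\sigma^{\alpha-\nu/2}\rho_i^{\nu/2}$, where $\sigma$ is either $\rho_i$ or a value $\sigma_n(x_i)$ from the end of an earlier stage. All these $\sigma$ are at least $r_k(x_i)/16$, which gives the lower bound.

For the upper bound, let $j=j(x_i)$. If $j\ge\max\{l,1\}$, the end of stage $j$ supplied a value $\sigma\le6^{1/\alpha}h_j\le72r_k(x_i)$. Otherwise $j\le l$. Then $r_l(x_i)\le2r_k(x_i)$ by (22), and $\rho_i\le2C_1r_k(x_i)$ by (23). ∎

The constant $\Lambda_0$ does not depend on $\kappa$. This allows us to choose $\kappa$ afterwards and close the induction.

*Proof of Theorem 2* We first show that every pass is accurate. Consider a pass in stage $k$ whose predecessors are accurate, and write $r=r_k$.

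By Lemma 5(ii), sample points in $B(x,r(x))$ have $\rho_i\ge r(x)/32$. Summing (iii) over dyadic ranges of $\rho_i$ gives

$$\sum_{x_i\in B(x,r(x))}\rho_i^{-\gamma}\le Cr(x)^{-\gamma},\qquad\gamma\in\{\nu/2,\nu\},$$

with $C=C(d,\nu,\alpha)$. The case $\gamma=\nu$, together with (i), shows that the points are $(r,\Lambda)$-graded for some $\Lambda(d,\nu,\alpha)$. Fix $\kappa\le\min\{1/\Lambda_0,\kappa_0\}$, with $\kappa_0$ from Theorem 1. The case $\gamma=\nu/2$, together with (iv), gives

$$\sum_{x_i\in B(x,r(x))}w_ie_i\le C\eta Mr(x)^{\alpha-\nu}.$$

Next, let $y$ attain the minimum defining $r_\infty(x_i)$. Then

$$0\le\bar f(y)\le\min\{2L,Mr(x_i)^\alpha\}\le\sqrt{2LM}\,r(x_i)^{\alpha/2},$$

and $|f(x_i)-f(y)|\le CL(r(x_i)/\kappa)^{\min\{\alpha,1\}}$. Since $\alpha\ge1/2$ and $r(x_i)\le3h_0$, it follows that $|\bar f(x_i)|\le C\sqrt{LM}\,r(x_i)^{1/4}$.

The approximant (4) reproduces constants. We may therefore apply Theorem 1 to $\bar f$, with $D=C(\sqrt{LM}+\eta M)$, and obtain

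$$|s_n-f|\le C\big(\sqrt{L/M}+\eta\big)Mr_k^\alpha\qquad\text{on }\mathcal X^b.$$

Here $C$ depends only on $d,\nu,\alpha,\mathcal X,b,\kappa$. For small $\eta_0$ and large $M_0$, this implies (20). By induction, all passes are accurate. Lemma 5(ii) and (iii) bound the number of points present in each stage, so every stage ends. Its report is valid by Lemma 4.

It remains to bound the cost, with constants that may now depend also on $p$, $\eta$ and $M/L$. Let $k$ be the final stage, so that $2^{-\alpha}\varepsilon<a_k\le\varepsilon$, and apply Lemma 5 to its last pass. Both $b_j$ and $(a_j/L)^{1/\alpha}$ are fixed multiples of $h_j$. Hence $Z_j$ can be covered by $CN(a_j)$ balls of radius $h_j$.

Let $p>0$ and $1\le j\le k$. Points with $h_{j+1}<r_k(x_i)\le h_j$ lie in $Z_j$. They satisfy $\rho_i\ge h_j/32$ and $e_i\ge ca_j(\rho_i/h_j)^{\nu/2}$. By (iii), their total cost is at most

$$CN(a_j)a_j^{-p}\sum_{l\ge-5}2^{-lp\nu/2}\le CN(a_j)a_j^{-p}.$$

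The remaining points have $r_k(x_i)>h_1$. By (ii)–(iv), there are at most $C$ of them, each with $e_i\ge ca_0$.

For $p=0$, group the points by $h_{j+1}<16\rho_i\le h_j$ instead. By (ii), no group with $j>k$ occurs, and group $j\ge1$ lies in $Z_j$. By (iii), it has at most $CN(a_j)$ members, and at most $C$ points have $16\rho_i>h_1$. In both cases,

$$\operatorname{cost}_p\le C\sum_{j=0}^kN(a_j)a_j^{-p}.\tag{24}$$

If $a\le a'$ and $a'/a$ is bounded, then $N(a)\le CN(a')$. A term of (24) with $\varepsilon<a_j\le L$ is thus bounded by $C$ times the part of the integral (3) over $[a_j,2a_j]$, and these intervals have bounded overlap. For $j=k$, use $[\varepsilon,2\varepsilon]$. There are boundedly many terms with $a_j>L$. Each is at most $CL^{-p}$, which is controlled by the part over $[L,2L]$. Hence the sum in (24) is at most $CH_p(f,\varepsilon)$. ∎

**Remark 2** By Lemma 5(ii) and (iii), the iterates of an unstopped run accumulate only where $r_\infty=0$, that is, at global minimisers. In contrast to [2, 10], they are in general not dense, and $n\gamma_n$ does not tend to zero.

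### 5.4 Proof of the lower bound

Fix $\psi\in C_c^\infty$, supported in the unit ball, with $0\le\psi\le1=\psi(0)$. Put

$$t(a)=(10\|\psi\|_\alpha a/L)^{1/\alpha},\qquad f_{y,a}=f-5a\,\psi\big((\cdot-y)/t(a)\big).$$

For $a\le c_0L$, where $c_0=1/(10\|\psi\|_\alpha)$, we have $t(a)\le1$ and $\|f-f_{y,a}\|_\alpha\le L/2$.

**Lemma 6** *Let $y\in\mathcal X$, $a\ge\varepsilon$ and $\bar f(y)\le3a$. Suppose that an algorithm is $\varepsilon$-reliable on a class containing $f$ and $f_{y,a}$. When run on $f$ with exact answers, it requests an error bound below $5a$ at some point of $B(y,t(a))$ with probability at least $1/3$.*

*Proof* For every other request, the value of $f$ is also an admissible answer for $f_{y,a}$. Give these answers and use the same random choices in both runs. The runs then coincide unless a request of the stated kind is made. Both succeed with probability at least $1/3$. In that event their outputs differ, because $\min_{\mathcal X}f_{y,a}\le f^*-2\varepsilon$. ∎

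*Proof of Theorem 3* (a) For $a\in[\varepsilon,c_0L]$, choose a maximal subset of $\{y\in\mathcal X:\bar f(y)\le a\}$ with mutual distances greater than $(a/L)^{1/\alpha}$. It has at least $N(a)$ elements, and the balls of radius $t(a)$ around them have bounded overlap. Let $n(a)$ count the sample points with final error bound below $a$. Lemma 6 gives $\mathbb E\,n(5a)\ge cN(a)$. For $p>0$,

$$\mathbb E\operatorname{cost}_p=p\int_0^\infty\mathbb E\,n(a)\,a^{-p-1}da\ge c\int_\varepsilon^{c_0L}N(a)a^{-p-1}da.$$

Since $N\le C$ on $[c_0L,2L]$ and $N\ge1$ everywhere, the last integral is comparable to $H_p$ if $\varepsilon\le c_0L/2$. For $p=0$, we obtain $\mathbb E\operatorname{cost}_0\ge c\sup_{a\ge\varepsilon}N(a)$, which implies the claim.

(b) For $y\in\mathcal X$, put $a(y)=\bar f(y)+\varepsilon$ and $t_y=t(a(y))$. If $\theta$ and $\varepsilon/L$ are small, so is $t_y$. By convexity, there is then a ball

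$$B(y',t_y)\subset\mathcal X\cap B(y,C_2t_y),\qquad C_2=C_2(\mathcal X).$$

After decreasing $\theta$, the last term of (19) is at most $a(y)/2$ at distances up to $C_2t_y$. Consequently,

$$a(y)/4\le a(z)\le3a(y),\qquad z\in\mathcal X\cap B(y,C_2t_y).\tag{25}$$

The function $f_{y',a(y)}$ agrees with $f$ outside $\mathcal X$ and has a lower minimum, so it belongs to $\mathcal F_0(L)$.

Say that $x_i$ *serves* $y$ if $x_i\in\mathcal X\cap B(y,C_2t_y)$ and $e_i<5a(y)$. By (25) and Lemma 6, each $y$ is served with probability at least $1/3$. By (25) again, the points served by a given $x_i$ have $a(y)$ comparable to $a(x_i)$, and they occupy a volume of at most $C(a(x_i)/L)^{d/\alpha}$. The integral of $L^{d/\alpha}a(y)^{-p-d/\alpha}$ over them is therefore at most $Ce_i^{-p}$. Summing over $i$ and taking expectations proves the first inequality.

For the second, take the separated set from (a) for any $a\in[\varepsilon,2L]$. The balls of radius $(a/L)^{1/\alpha}/2$ around its points are disjoint. Each meets $\mathcal X$ in a set of volume at least $c(a/L)^{d/\alpha}$, on which $a(y)\le Ca$ by (19). Thus

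$$N(a)\le C(L/a)^{d/\alpha}\operatorname{vol}\{y\in\mathcal X:a(y)\le Ca\}.$$

Insert this in (3) and exchange the order of integration. ∎

## 6 Some consequences

We always have $N(a)\le C(L/a)^{d/\alpha}$ for $a\le2L$, so the cost in Theorem 2 is $O(\varepsilon^{-p-d/\alpha})$. When the near-optimal sets are small, the dimension $d$ disappears from the exponent.

**Corollary 1** *In the setting of Theorem 2, let $\alpha\ge2$. Suppose that the global minimisers form a compact smooth manifold $\mathcal X^*$ of dimension $d^*$, with $d^*=0$ for a finite set, and that $\bar f\ge c\operatorname{dist}(\cdot,\mathcal X^*)^2$ on $\mathcal X$. Then*

$$\operatorname{cost}_p=\begin{cases}O(\log(1/\varepsilon)),&p=d^*=0,\\ O(\varepsilon^{-p-d^*/\alpha}),&\text{otherwise.}\end{cases}$$

*Proof* For $a\le2L$, the set $\{x\in\mathcal X:\bar f(x)\le a\}$ lies within distance $Ca^{1/2}\le Ca^{1/\alpha}$ of $\mathcal X^*$. Hence $N(a)\le Ca^{-d^*/\alpha}$. ∎

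The choice $\alpha=2$ is admissible for thin plate and cubic splines in every dimension. So, for finitely many nondegenerate interior global minimisers, rule A converges geometrically in the number of sample points. For $p>0$, the entire global search costs a constant multiple of one evaluation with error bound $\varepsilon$.

For example, consider the test function $-(1.4-3x)\sin(18x)$ on $[0,1.1]$ from [2], and take $\mathcal X=[0.09,1.01]$ and $b=0.03$. The thin plate spline then needs $O(\log(1/\varepsilon))$ points, and $\operatorname{cost}_2=O(\varepsilon^{-2})$. A reliable design fixed in advance costs at least $c\varepsilon^{-5/2}$, by Theorem 3(b) applied to the zero function.

If no enclosing interval is required, the parameters need not be known. We run several copies of the method, as in [9].

**Corollary 2** *For given $\phi$, $\mathcal X$, $b$ and $p$, there is one algorithm with the following property. For every rational $\alpha\in[\nu/2,\nu+d)$, every $L>0$, every $f\in\mathcal F(L)$ and every $\varepsilon\le L$, its recommended point satisfies $f(x)\le f^*+\varepsilon$ once its cost exceeds $CH_p(f,\varepsilon)$. The constant may depend on $\alpha$ and $L$, but not on $f$, $\varepsilon$ or the errors.*

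*Proof* Enumerate the positive rational quadruples $(\alpha,\kappa,\eta,M)$ allowed in Sect. 4, and assign to each a separate unstopped copy of Algorithm 1 with rule B. Each copy also evaluates its reported points $x^{(k)}$ with error bound $a_k$, without using these values in its surface. The recommendation is the point of $\mathcal X$ with the least value of $\hat f_i+e_i$ observed so far.

Define the work of a copy as its cost plus its number of passes. In round $l$, continue each copy $j\le l$ for as long as its work stays at most $2^l/j^2$. The total cost after that round is at most $2^{l+1}$.

Given $\alpha$ and $L$, one fixed copy satisfies Theorem 2. By the bound on the sum in (24), it reports and evaluates a point with $a_k\le\varepsilon/3$ after work at most

$$C\big(H_p(f,\varepsilon/3)+H_0(f,\varepsilon/3)\big)\le CH_p(f,\varepsilon).$$

This happens by a round with $2^l\le CH_p(f,\varepsilon)$. From then on, the recommendation has value at most $f(x^{(k)})+2a_k\le f^*+\varepsilon$. ∎

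## 7 Conclusions

We have shown that the noisy RBF method attains the cost $H_p(f,\varepsilon)$ when weights and error bounds are tied to the gap between the surface and the target. Under the assumptions of Theorem 3, this is the least cost for the individual objective up to a constant, apart from a logarithm in the general case with $p=0$. The result allows adversarial errors and objectives outside the native space.

The analysis is restricted to surface splines and to $\nu/2\le\alpha<\nu+d$. Except in the situations of Remark 1, it requires evaluations near the feasible set as well as in it. Because Lemma 3 is proved by compactness, the admissible parameter values are not explicit, and we make no claim about performance at small budgets. Explicit constants, and adaptation to unknown smoothness with a single surface, remain open.
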